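# NONLINEAR FENCHEL DUALITY, THE CLARKE–LEDYAEV INEQUALITY AND CURVATURE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Mean value theorem, Fenchel duality, geodesic convexity, barycentre, constant curvature.

## 1. INTRODUCTION

Lewis and Ralph [1] showed that, in $\mathbb R^m$, the two-set mean value inequality of Clarke and Ledyaev [2] is equivalent to a nonlinear form of Fenchel duality. The two theorems below describe what happens to these results, on compact convex sets, when straight lines are replaced by geodesics.

Throughout, $\Omega$ is a *convex domain* of dimension $m$. By this we mean a smooth Riemannian manifold without boundary, not necessarily complete, with the following properties. Any two points $z$ and $y$ are joined by exactly one geodesic $[0,1]\to\Omega$. This geodesic is minimizing, and its initial velocity $\log_z y$ is smooth in $(z,y)$. Finally, the Hessian $H(z,y)$ of $z\mapsto d(z,y)^2/2$ is positive definite. Every Hadamard manifold is a convex domain, and so is every sufficiently small ball about a point of any Riemannian manifold. Convexity always refers to geodesics. The Clarke derivative [3], written $\partial$, is regarded as a set of tangent vectors.

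**THEOREM 1.** Suppose that $C\subset\Omega$ is nonempty, compact and convex, and that $\phi,\psi:\Omega\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, proper, convex, and infinite off $C$. Suppose that $\theta$ is Lipschitz near $C$, with $\phi\ge\theta\ge-\psi$ on $C$. Then there are $c\in C$, $\xi\in\partial\theta(c)$ and an operator $A\in\operatorname{conv}\{H(c,y)\mid y\in C\}$ such that

$$\phi(y)\ \ge\ \theta(c)+\langle A^{-1}\xi,\log_c y\rangle\ \ge\ -\psi(y)\qquad\text{for all }y\in\Omega. \tag{1}$$

One might hope to remove the operator $A$, if necessary by finding a better substitute for linear functions. We call a function $\pi_z(\xi,y)$ of $z,y\in\Omega$ and $\xi\in T_z\Omega$ a *pairing* if it is continuous, is smooth where $\xi\neq0$, and satisfies

$$\pi_z(s\xi,y)=s\,\pi_z(\xi,y)\quad(s\in\mathbb R),\qquad \pi_z(\xi,z)=0,\qquad \nabla_y\pi_z(\xi,y)\big|_{y=z}=\xi .$$

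The *standard* pairing is $\langle\xi,\log_z y\rangle$. Each pairing defines conjugates

$$\phi_c^*(\xi)\overset{\rm def}{=}\sup_y\{\pi_c(\xi,y)-\phi(y)\}.$$

Consider the following three properties. In each, $C$ is any nonempty compact convex set, $X$ and $Y$ are any nonempty compact convex subsets of $C$, and $\theta$ and $f$ are smooth near $C$.

**(D)** *Duality.* Under the hypotheses of theorem 1, some $c\in C$ satisfies
$$\phi_c^*(\nabla\theta(c))+\psi_c^*(-\nabla\theta(c))\le0 .$$

**(M)** *Mean value inequality.* Some $z\in C$ satisfies
$$\pi_z(\nabla f(z),y)-\pi_z(\nabla f(z),x)\ge\min_Yf-\max_Xf\qquad\text{for all }x\in X,\ y\in Y .$$

**(S)** *Tangent separation.* If $f<0$ on $X$ and $f>0$ on $Y$, then some $z\in C$ with $f(z)=0$ satisfies
$$\langle\nabla f(z),\log_zx\rangle\le0\le\langle\nabla f(z),\log_zy\rangle\qquad\text{for all }x\in X,\ y\in Y .$$

**THEOREM 2.** Let $\Omega$ be a convex domain of dimension $m\ge2$.

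(a) Some pairing satisfies (D) if and only if $\Omega$ is flat.

(b) Some pairing satisfies (M) if and only if $\Omega$ has constant sectional curvature.

(c) Property (S) holds if and only if $m=2$ or $\Omega$ has constant sectional curvature.

For the standard pairing, (1) gives $\phi_c^*(A^{-1}\xi)+\psi_c^*(-A^{-1}\xi)\le0$. In $\mathbb R^m$ we have $A=I$, and this is [1, theorem 2]. Thus nonlinear duality survives in arbitrary curvature, still without a constraint qualification, once the derivative is corrected by an average of Hessians of the squared distance.

Theorem 2 shows that in a curved space no choice of pairing can replace this correction. It also shows that the equivalence found in [1] breaks down in hyperbolic space, where (M) can be achieved but (D) cannot. Property (S) says that a hypersurface separating two convex sets has a tangent hyperplane which separates them too. By (c), this characterizes constant curvature from dimension three on. In section 5 we show that the error in (M), for the standard pairing on small balls, measures the largest sectional curvature in absolute value, up to constants independent of the dimension.

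The Euclidean theory was developed further by Lewis and Lucchetti [4] and by Borwein and Fitzpatrick [5]. On manifolds, conjugates for the standard pairing are studied in [6, 7] and more general conjugates in [8], while separation theorems appear in [7, 9, 10]. Those results do not require the dual vector to come from a prescribed nonlinear separator, and we know of no earlier two-set inequality for geodesically convex sets in variable curvature.

The closest relatives of theorem 2 are Cartan's axiom of planes [11] and the result of Kristály, Li, López-Acedo and Nicolae [12] that the functions $\langle\xi,\log_c\cdot\rangle$ on a Hadamard manifold are all affine only when it is flat. Our properties do not ask that any function be affine or any hypersurface totally geodesic, and they leave the base point free. Note that pairings are odd in $\xi$, so theorem 2 does not cover conjugates built from Busemann functions.

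Our main tool for theorem 1 is the Riemannian barycentre [13]. The next result is well known, and we include a proof adapted to convex domains.

**PROPOSITION 3.** Let $w_1,\dots,w_N$ lie in a compact convex set $K\subset\Omega$. For each nonzero $\lambda\in\mathbb R^N_+$ there is exactly one point $\beta=\beta(\lambda)$ in $\Omega$ with $\sum_k\lambda_k\log_\beta w_k=0$, and it lies in $K$. The map $\beta$ extends smoothly, and positively homogeneously of degree zero, to an open cone containing $\mathbb R^N_+\setminus\{0\}$, with

$$\frac{\partial\beta}{\partial\lambda_k}=\Big(\sum_l\lambda_lH(\beta,w_l)\Big)^{-1}\log_\beta w_k. \tag{2}$$

If $\phi$ is lower semicontinuous, proper, convex and finite at each $w_k$, then $\phi(\beta(\lambda))\le\sum_k\lambda_k\phi(w_k)$ for all $\lambda$ in the unit simplex.

*Proof.* The function $\sum_k\lambda_kd(z,w_k)^2/2$ has gradient $-v(z)$, where $v(z)=\sum_k\lambda_k\log_zw_k$. It is strictly convex, so it has at most one critical point. At a minimizer $c$ over $K$ we have $\langle v(c),\log_cw_k\rangle\le0$ for all $k$. Multiplying by $\lambda_k$ and summing gives $v(c)=0$.

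The derivative of $v$ at $c$ is $-\sum_l\lambda_lH(c,w_l)$, which is invertible. The implicit function theorem therefore extends $\beta$ to a neighbourhood of the compact unit simplex and gives (2). Homogeneity extends it to a cone.

A product of convex domains is a convex domain. The last assertion follows by applying the first in $\Omega\times\mathbb R$ to the points $(w_k,\phi(w_k))$ of the compact convex set $\{(y,s)\mid y\in K,\ \phi(y)\le s\le\max_k\phi(w_k)\}$. ■

We also need the Hessian comparison theorem (see [13]). Put $s=\sqrt\kappa\,d(z,y)$. If the sectional curvatures along the geodesic from $z$ to $y$ lie in $[-\kappa,\kappa]$ and $s<\pi/2$, then

$$(s\cot s)\,I\le H(z,y)\le(s\coth s)\,I. \tag{3}$$

If they lie in $[-\kappa,0]$, then $I\le H(z,y)\le(s\coth s)I$ with no restriction on $s$.

## 2. THE PROOF OF THEOREM 1

We use the Clarke–Ledyaev inequality in the following form [2, corollary 4.1]. If $X,Y\subset\mathbb R^N$ are nonempty, compact and convex, and $G$ is Lipschitz near $\operatorname{conv}(X\cup Y)$, then there are $\lambda\in\operatorname{conv}(X\cup Y)$ and $\zeta\in\partial G(\lambda)$ with

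$$\langle\zeta,y-x\rangle\ge\min_YG-\max_XG\qquad\text{for all }x\in X,\ y\in Y. \tag{4}$$

We apply it in the space of weights of a barycentre.

*Proof of theorem 1.* The triples $(c,\xi,A)$ allowed in the statement form a compact set. For fixed $y$, each of the two inequalities in (1) defines a closed subset. It is therefore enough to satisfy finitely many of these inequalities.

Let $I$ and $J$ be nonempty sets partitioning $\{1,\dots,N\}$. Choose $w_i\in\operatorname{dom}\phi$ for $i\in I$ and $w_j\in\operatorname{dom}\psi$ for $j\in J$. Put $r_i=\phi(w_i)$ and $r_j=-\psi(w_j)$, and define

$$G(\lambda)\overset{\rm def}{=}\sum_k\lambda_k\big(\theta(\beta(\lambda))-r_k\big).$$

This function is locally Lipschitz and positively homogeneous of degree one on an open cone containing $\mathbb R^N_+\setminus\{0\}$.

For $n\ge1$, let $X_n$ and $Y_n$ consist of the vectors $\lambda\ge0$ with $1\le\sum_k\lambda_k\le n$ that are supported on $I$ and on $J$, respectively. Since $\phi\ge\theta\ge-\psi$ on $C$, proposition 3 shows that $G\le0$ on $X_n$ and $G\ge0$ on $Y_n$. Let $\lambda^n$ and $\zeta^n\in\partial G(\lambda^n)$ be given by (4). Testing (4) on multiples of the unit vectors gives

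$$n\zeta^n_i\le\zeta^n_j\quad\text{and}\quad n\zeta^n_j\ge\zeta^n_i\qquad(i\in I,\ j\in J).$$

By homogeneity we may move $\lambda^n$ into the unit simplex, on which $\partial G$ is bounded and has closed graph. Passing to a subsequence, we obtain $\lambda$ in the simplex and $\zeta\in\partial G(\lambda)$ with

$$\zeta_i\le0\le\zeta_j\qquad(i\in I,\ j\in J). \tag{5}$$

Put $c=\beta(\lambda)$ and $A=\sum_k\lambda_kH(c,w_k)$. By (2) and the product and chain rules [3, section 2.3], there is a single $\xi\in\partial\theta(c)$ such that

$$\zeta_k=\theta(c)-r_k+\langle\xi,A^{-1}\log_cw_k\rangle\qquad\text{for all }k.$$

Since $A$ is symmetric, (5) gives the left inequality of (1) at each $w_i$ and the right inequality at each $w_j$. ■

In the next two results $X$ and $Y$ are nonempty compact convex subsets of a compact convex set $C$, and $\delta_X$ denotes the indicator function of $X$.

**COROLLARY 4.** If $f$ is Lipschitz near $C$, then there are $z\in C$, $\zeta\in\partial f(z)$ and $A\in\operatorname{conv}\{H(z,y)\mid y\in C\}$ such that

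$$\langle A^{-1}\zeta,\log_zy-\log_zx\rangle\ge\min_Yf-\max_Xf\qquad\text{for all }x\in X,\ y\in Y. \tag{6}$$

Suppose further that $\Omega$ is a Hadamard manifold with sectional curvatures at least $-\kappa$, that $f$ has Lipschitz constant $L$, and that $C$ has diameter $D$. Then $A^{-1}$ may be omitted if $\kappa LD^3/3$ is subtracted on the right.

*Proof.* As in [1], take $\theta=f$ and

$$\phi=\max_Xf+\delta_X,\qquad\psi=-\min_Yf+\delta_Y. \tag{7}$$

Then (6) follows from (1). On a Hadamard manifold $\log_z$ is nonexpansive. With $s=\sqrt\kappa D$, Hessian comparison gives $\|I-A^{-1}\|\le1-(\tanh s)/s\le s^2/3$, and the last assertion follows. ■

**COROLLARY 5.** Let $f$ be smooth near $C$, negative on $X$ and positive on $Y$. Then there are $z\in C$ with $f(z)=0$ and $A\in\operatorname{conv}\{H(z,y)\mid y\in C\}$ such that

$$\langle A^{-1}\nabla f(z),\log_zx\rangle\le0\le\langle A^{-1}\nabla f(z),\log_zy\rangle\qquad\text{for all }x\in X,\ y\in Y.$$

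*Proof.* For small $\tau>0$, apply theorem 1 to $\theta=\max\{-\tau,\min\{f,\tau\}\}$, $\phi=\delta_X-\tau$ and $\psi=\delta_Y-\tau$. For $x\in X$ and $y\in Y$ we obtain

$$\langle A^{-1}\xi,\log_cx\rangle\le-\tau-\theta(c)\le0\le\tau-\theta(c)\le\langle A^{-1}\xi,\log_cy\rangle .$$

The outer terms differ by at least $2\tau$, so $\xi\ne0$. Hence $|f(c)|\le\tau$, and $\xi$ is a positive multiple of $\nabla f(c)$. The required inequalities therefore hold at $c$. Now let $\tau\to0$ and use compactness. ■

## 3. THE PROOF OF THEOREM 2

In this section we prove all of theorem 2 except property (S) on surfaces, which is left to section 4.

*Proof of sufficiency in constant curvature.* If $\Omega$ is flat then $H=I$, and theorem 1 gives (D) for the standard pairing.

Suppose that $\Omega$ has constant curvature $\kappa$. When $\kappa>0$, positivity of $H$ forces all distances to be less than $\pi/(2\sqrt\kappa)$. Normal coordinates at one point therefore identify $\Omega$ with an open subset of Euclidean space, hyperbolic space or an open hemisphere. Using the Klein model or central projection in the last two cases, we obtain a diffeomorphism $\Phi$ of $\Omega$ onto an open convex subset of $\mathbb R^m$ which takes geodesic segments onto line segments.

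The vector $V(z,y)=d\Phi(z)^{-1}(\Phi(y)-\Phi(z))$ is a positive multiple of $\log_zy$. Applying (4) to $f\circ\Phi^{-1}$ shows that the pairing $\langle\xi,V(z,y)\rangle$ satisfies (M). Applying corollary 5 in the flat domain $\Phi(\Omega)$ gives (S). ■

For the converse statements, we first reduce to pairings that are linear in $\xi$.

**LEMMA 6.** A pairing that satisfies (M) has the form $\pi_z(\xi,y)=\langle\xi,V(z,y)\rangle$ with $V$ smooth. Moreover, there is a smooth field $B$ of symmetric bilinear maps $T_z\Omega\times T_z\Omega\to T_z\Omega$ such that, locally uniformly,

$$V(z,y)=w+\tfrac12B_z(w,w)+O(|w|^3),\qquad w=\log_zy. \tag{8}$$

*Proof.* Let $\gamma:[0,1]\to\Omega$ be the geodesic from $x$ to $y\ne x$. Take $X=\{x\}$, $Y=\{y\}$ and $C=\gamma([0,1])$. For a smooth vector field $\nu$ along $\gamma$ with $\langle\nu,\gamma'\rangle=1$, put

$$h_\nu(t)=\pi_{\gamma(t)}(\nu(t),y)-\pi_{\gamma(t)}(\nu(t),x).$$

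For any smooth real function $u$, the field $u\nu$ is the gradient along $\gamma$ of a function $f$ that is smooth near $C$. Then $f(y)-f(x)=\int_0^1u$, so (M) gives

$$\max_t u(t)h_\nu(t)\ge\int_0^1u .$$

Taking $u=(h_\nu^2+\tau)^{-1/2}$ and letting $\tau\downarrow0$ shows that $1/|h_\nu|$ is integrable. As $h_\nu$ is smooth, it has no zero. Taking $u=\pm1/h_\nu$ now gives $\int_0^1 1/h_\nu=1$, and in particular $h_\nu>0$.

Let $\nu'$ be a second such field. Apply the last identity to $\nu+\chi(\nu'-\nu)$, where $\chi:[0,1]\to[0,1]$ is smooth and tends pointwise to the characteristic function of an interval. By bounded convergence, $1/h_\nu$ and $1/h_{\nu'}$ have the same integral over every interval. Hence $h=h_\nu$ does not depend on $\nu$.

At $t=0$ this says that $\pi_x(\xi,y)=h(0)\langle\xi,\log_xy\rangle$ whenever the inner product is nonzero. By continuity the same holds for all $\xi$. Thus $\pi$ is linear in $\xi$. The remaining assertions follow from the definition of a pairing and Taylor's theorem. ■

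We next construct the test functions. Fix a point $o$, and a chart centred at $o$ in which short segments through the origin are geodesics, up to parametrization. Suppose that in this chart

$$\varepsilon^{-1}V(\varepsilon z,\varepsilon y)=y-z+\varepsilon^nQ(z,y)+O(\varepsilon^{n+1}), \tag{9}$$

uniformly for bounded $z$ and $y$, where $n\ge1$ and $Q$ is a polynomial map.

Given linearly independent vectors $a$ and $b$, put

$$x_\varepsilon=-\varepsilon a,\qquad Y_\varepsilon=\{\varepsilon sb\mid |s|\le1\}.$$

Choose $\rho$ so that, for small $\varepsilon$, these lie in the closed metric ball $C_\varepsilon$ with centre $o$ and radius $\rho\varepsilon$. Both $Y_\varepsilon$ and $C_\varepsilon$ are then compact and convex. Choose a bounded set $Z\subset\mathbb R^m$ with $C_\varepsilon\subset\varepsilon Z$ for all small $\varepsilon$. Choose also an affine function $t$ on $\mathbb R^m$ with $t(-a)=0$ and $t=1$ on $\operatorname{span}\{b\}$. For real $\sigma$, define

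$$z_\sigma(\tau)\overset{\rm def}{=}(\tau-1)a+\tfrac12\sigma\tau^2b,\qquad
E(\sigma)\overset{\rm def}{=}\int_0^1\big[Q(z_\sigma(\tau),\sigma\tau b)-Q(z_\sigma(\tau),-a)\big]\,d\tau .$$

**LEMMA 7.** Suppose that $|\sigma t|\le1$ on $Z$, and that a linear functional $p$ satisfies $p(b)=0$ and $p(E(\sigma))=-3\delta<0$. Then for small $\varepsilon>0$ there are functions $f_\varepsilon$, smooth near $C_\varepsilon$, with $\sup_{C_\varepsilon}|df_\varepsilon-p|\to0$, such that

$$\min_{Y_\varepsilon}f_\varepsilon-f_\varepsilon(x_\varepsilon)\ge\varepsilon p(a)+\delta\varepsilon^{n+1}, \tag{10}$$

while for every $z\in C_\varepsilon$ some $y\in Y_\varepsilon$ satisfies

$$df_\varepsilon(z)\big(V(z,y)-V(z,x_\varepsilon)\big)<\varepsilon p(a). \tag{11}$$

*Proof.* Put $w(z)=z-z_\sigma(t(z))$, which takes values in the kernel of the linear part of $t$. Then $(t,w)$ is a global coordinate system on $\mathbb R^m$, in which $\partial/\partial t=a+\sigma tb$. The point $-a$ has coordinates $(0,0)$. Define

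$$q(t,w)=p\big(Q(z,\sigma tb)-Q(z,-a)\big),\qquad
g(t,w)=-\delta t-\int_0^tq(\tau,w)\,d\tau+M|w|^2 .$$

We have $g(0,0)=0$ and $g(1,0)=2\delta$. By continuity and compactness we can fix $M$ so large that $g>\delta$ on the segment from $-b$ to $b$, where $t=1$. Set

$$f_\varepsilon(\varepsilon z)=\varepsilon\big(p(z)+\varepsilon^ng(z)\big).$$

This gives (10) and the convergence of $df_\varepsilon$.

At the point $\varepsilon z\in C_\varepsilon$, choose $y=\varepsilon\sigma t(z)b\in Y_\varepsilon$. By (9), the left side of (11) at this point equals

$$\varepsilon\Big[p(a)+\varepsilon^n\Big(q+\frac{\partial g}{\partial t}\Big)+O(\varepsilon^{n+1})\Big]
=\varepsilon\big[p(a)-\delta\varepsilon^n+O(\varepsilon^{n+1})\big],$$

uniformly in $z$. This proves (11). ■

Since $E$ is a polynomial in $\sigma$, and lemma 7 applies to all small $\sigma$, we have two consequences.

(i) If the pairing $\langle\xi,V\rangle$ satisfies (M), then every coefficient of $E$ lies in $\operatorname{span}\{b\}$.

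(ii) If $V(z,y)=\log_zy$ and (S) holds, then every coefficient of $E$ lies in $\operatorname{span}\{a,b\}$.

For (i), note that (10) and (11) contradict (M). If the conclusion of (ii) failed, we could also arrange that $p(a)=0$. The function $f_\varepsilon-f_\varepsilon(x_\varepsilon)-\delta\varepsilon^{n+1}/2$ would then be negative at $x_\varepsilon$ and positive on $Y_\varepsilon$, and (11) would contradict (S).

Curvature enters through a standard expansion in normal coordinates. We need it for connections that may not be Riemannian.

**LEMMA 8.** Consider a torsion-free connection with curvature tensor $R$ at $o$. In its normal coordinates at $o$, the inverse of its exponential map satisfies (9) with $n=2$ and $Q(z,y)=\frac13R(z,y)(y-z)$. For this $Q$,

$$E(\sigma)=\frac{\sigma}{72}R(a,b)a-\frac{\sigma^2}{360}R(a,b)b. \tag{12}$$

*Proof.* Write the Christoffel symbols at $z$ as $\Gamma(z;\cdot,\cdot)+O(|z|^2)$, with $\Gamma$ trilinear and symmetric in its last two arguments. Rays from the origin are geodesics, so $\Gamma(w;w,w)=0$. Polarizing gives $\Gamma(z;w,w)+2\Gamma(w;z,w)=0$, whence

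$$R(z,w)w=\Gamma(z;w,w)-\Gamma(w;z,w)=\tfrac32\Gamma(z;w,w).$$

The geodesic from $z$ with velocity $w$ therefore reaches $z+w-\frac13R(z,w)w$ at time 1, up to terms of fourth order in $(z,w)$. Solving for $w$ gives $Q$.

With $s=\sigma\tau$ and $S=\sigma\tau^2/2$, the integrand defining $E$ is

$$\tfrac13R(a,b)\Big[\big(\tau S-(1-\tau)^2s\big)a+\big(S^2-(1-\tau)s(s-S)\big)b\Big].$$

The coefficients of $a$ and $b$ in the bracket integrate to $\sigma/24$ and $-\sigma^2/120$. ■

*Proof of necessity in (b).* Suppose that a pairing satisfies (M), and take $V$ and $B$ from lemma 6. In Riemannian normal coordinates at any point $o$, (9) holds with $n=1$ and $Q(z,y)=\frac12B(y-z,y-z)$. Put $u(\tau)=z_\sigma(\tau)+a$, so that $u(0)=0$ and $u'=a+\sigma\tau b$. Then

$$2E(\sigma)=\int_0^1\big[B(u'-u,u'-u)-B(u,u)\big]=\int_0^1B(u',u')-B(u(1),u(1))=\frac{\sigma^2}{12}B(b,b).$$

By (i),

$$B(b,b)\in\operatorname{span}\{b\}\qquad\text{for every tangent vector }b. \tag{13}$$

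Let $\nabla'$ be the Levi-Civita connection plus $B$. It is torsion-free, and by (13) it has the same geodesics as $\Omega$, up to parametrization. By (8), the inverse of its exponential map agrees with $V$ up to terms of third order in $y-z$.

Now work in the normal coordinates of $\nabla'$ at $o$. By lemma 8, (9) holds with $n=2$ and

$$Q(z,y)=\tfrac13R'(z,y)(y-z)+P(y-z),$$

where $R'$ is the curvature of $\nabla'$ and $P$ is a homogeneous cubic map. Here $E(0)=P(a)/2$. Applying (i) to the pairs $(a,b)$ and $(a,a+b)$ shows that $P(a)=0$, so $P=0$.

Next, (i) and (12) give $R'(a,b)a\in\operatorname{span}\{b\}$. This vector also equals $R'(a,a+b)a$, which lies in $\operatorname{span}\{a+b\}$, so it is zero. Thus $R'(a,b)c$ is alternating in all three arguments, and the first Bianchi identity gives $R'=0$.

Hence $\nabla'$ is flat, and near each point there are coordinates in which all geodesics of $\Omega$ are straight lines. By Beltrami's theorem [14], a connected Riemannian manifold with this property has constant curvature. ■

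*Proof of necessity in (a).* The choice (7) shows that (D) implies (M). So (13) holds and $\nabla'$ is flat, and it remains to show that $B=0$.

Let $\gamma:[0,\varepsilon]\to\Omega$ be a unit speed geodesic with image $C$. Choose a smooth $\theta$ with $\theta(\gamma(s))=s$ and $\nabla\theta=\gamma'$ along $\gamma$. The functions $\phi=\theta+\delta_C$ and $\psi=-\theta+\delta_C$ are convex. For them, (D) says that for some $c=\gamma(s_0)$ the function

$$s\mapsto\langle\gamma'(s_0),V(c,\gamma(s))\rangle-s$$

is constant on $[0,\varepsilon]$. By (8), $\langle\gamma',B(\gamma',\gamma')\rangle$ vanishes at $s_0$. Letting $\varepsilon\to0$ gives $\langle b,B(b,b)\rangle=0$ for every tangent vector $b$. Together with (13) and symmetry, this gives $B=0$. ■

*Proof of necessity in (c).* Suppose that $m\ge3$ and that (S) holds. By (ii) and (12), $R(b,a)a\in\operatorname{span}\{a,b\}$ for all $a$ and $b$, at every point. This vector is orthogonal to $a$. So every nonzero vector in $a^\perp$ is an eigenvector of $R(\cdot,a)a$, and all planes containing $a$ have the same sectional curvature.

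Given two planes in a tangent space, there is a third that meets each of them nontrivially. Hence the sectional curvature depends only on the point. By Schur's theorem [14], on a connected manifold of dimension at least three it is then constant. ■

## 4. SEPARATION ON SURFACES

It remains to prove (S) when $m=2$. We need the following existence result for variational inequalities, which on Hadamard manifolds is due to Németh [15].

**LEMMA 9.** Let $F$ be a continuous vector field on a nonempty compact convex subset $K$ of a convex domain. Then some $z\in K$ satisfies $\langle F(z),\log_zw\rangle\le0$ for all $w\in K$.

*Proof.* Otherwise, by compactness, there are $w_1,\dots,w_N\in K$ for which the functions $\lambda_k(z)=\max\{0,\langle F(z),\log_zw_k\rangle\}$ have no common zero in $K$. Composing $\beta$ with these functions and normalizing gives a continuous self-map of the unit simplex. By Brouwer's theorem there is $z\in K$ with $\sum_k\lambda_k(z)\log_zw_k=0$. The inner product with $F(z)$ gives $\sum_k\lambda_k(z)^2=0$, a contradiction. ■

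Now let $m=2$. Since $\log_z$ maps $\Omega$ diffeomorphically onto an open star-shaped set, we can orient $\Omega$. Call the image of a nonconstant maximal geodesic a *line*. If a line has normal $\nu$ at $z$, its complement has the two components $\{y\mid\pm\langle\nu,\log_zy\rangle>0\}$. We call their closures its *sides*.

A geodesic not contained in a line meets it at most once, and transversally. It follows that each side is convex. It also follows that a geodesic which starts in one side, and reaches a different point in the other side, stays in the latter from then on.

*Proof of (S) when $m=2$.* The sets $X$ and $Y$ are disjoint. For $(x,y)\in X\times Y$, let $\nu_x$ and $\nu_y$ be the left unit normals, at $x$ and $y$, of the geodesic from $x$ to $y$. Apply lemma 9 to the field $(\nu_x,-\nu_y)$ on $X\times Y\subset\Omega\times\Omega$. We obtain a line $\ell_1$, directed from some $x_1\in X$ to some $y_1\in Y$, with $X$ in its right side and $Y$ in its left side. The opposite field gives a line $\ell_2$, directed from $x_2\in X$ to $y_2\in Y$, with the sides exchanged.

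Suppose first that the two lines coincide as sets. Since $X$ and $Y$ meet them in disjoint intervals, they have the same direction, and so they contain $X$ and $Y$. The last zero of $f$ on the segment from $x_1$ to $y_1$ then satisfies (S).

Otherwise, the segment $[x_1,y_1]$ meets $\ell_2$ and the segment $[x_2,y_2]$ meets $\ell_1$, so the lines cross at a point $u\in C$. Replacing $(X,Y,f)$ by $(Y,X,-f)$ if necessary, we may assume that $f(u)\le0$. Then $u\notin Y$, so $y_1$ and $y_2$ are distinct and the line $\ell_3$ through them misses $u$.

Let $S_1$ and $S_2$ be the sides of $\ell_1$ and $\ell_2$ containing $Y$, and let $S_3$ be the side of $\ell_3$ containing $u$. The segment $[y_1,y_2]$ lies in the sector $S_1\cap S_2$, and by continuity it meets every ray from $u$ in that sector. Hence

$$T\overset{\rm def}{=}S_1\cap S_2\cap S_3$$

is the union of the segments from $u$ to points of $[y_1,y_2]$. In particular, $T$ is a compact subset of $C$, and $T\cap\ell_3=[y_1,y_2]\subset Y$. The compact set $T^-=\{z\in T\mid f(z)\le0\}$ contains $u$ and misses both $Y$ and $\ell_3$.

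Let $K(z)$ be the smallest closed convex set containing $z$ and $Y$. If $z'\in K(z)$ then $K(z')\subset K(z)$. By compactness of $T^-$ and Zorn's lemma, we can choose $z\in T^-$ so that $K(z)$ is minimal among the sets $K(z')$ with $z'\in T^-$. We claim that $z$ satisfies (S).

Let $y\in Y$, and let $z'\ne z$ be a point of $[z,y]$ close to $z$. Then $z'\in T$. Suppose that $f(z')\le0$, so that $z\in K(z')$ by minimality. Since $z'\notin Y$, proposition 3 shows that $0\notin\operatorname{conv}(\log_{z'}Y)$. So some vector $\nu$ has positive inner product with every element of $\log_{z'}Y$. The side $\{w\mid\langle\nu,\log_{z'}w\rangle\ge0\}$ contains $K(z')$. It does not contain $z$, because $\log_{z'}z$ is a negative multiple of $\log_{z'}y$. This contradiction shows that $f(z')>0$. Letting $z'\to z$ gives

$$f(z)=0\qquad\text{and}\qquad\langle\nabla f(z),\log_zy\rangle\ge0\quad\text{for all }y\in Y.$$

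Finally, let $x\in X$, and prolong the geodesic from $x$ to $z$ beyond $z$. The prolongation stays in $S_1\cap S_2$. It leaves the compact set $T$, since geodesics in $\Omega$ are minimizing. It therefore passes through a point $y\in T\cap\ell_3\subset Y$. Thus $\log_zx$ is a negative multiple of $\log_zy$, and $\langle\nabla f(z),\log_zx\rangle\le0$. ■

This completes the proof of theorem 2.

## 5. THE SIZE OF THE ERROR

Corollary 4 gives an error of cubic order when the operator $A$ is omitted. We now show that this order is attained at every point where the curvature is nonzero.

For $o\in\Omega$ and small $\varepsilon$, let $C$ be the closed ball with centre $o$ and radius $\varepsilon$. Consider (M) on this ball, for the standard pairing, all $X$ and $Y$, and all $f$ with $|\nabla f|\le1$ on $C$. Let $\Delta(o,\varepsilon)$ be the infimum of the numbers $\Delta\ge0$ for which it holds after $\Delta$ is subtracted from the right side.

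**THEOREM 10.** Let $m\ge2$, and let $\kappa(o)$ be the largest absolute value of a sectional curvature at $o$. Then

$$10^{-4}\,\kappa(o)\le\liminf_{\varepsilon\downarrow0}\frac{\Delta(o,\varepsilon)}{\varepsilon^3}\le\limsup_{\varepsilon\downarrow0}\frac{\Delta(o,\varepsilon)}{\varepsilon^3}\le\frac83\,\kappa(o).$$

In particular, the standard pairing satisfies (M) if and only if $\Omega$ is flat.

*Proof.* By (3), the operator in (6) satisfies $\|I-A^{-1}\|\le(\kappa(o)/3+o(1))(2\varepsilon)^2$. Also $|\log_zy-\log_zx|\le(2+o(1))\varepsilon$ on the ball. This gives the upper bound.

For the lower bound we may assume that $\kappa(o)>0$. Use normal coordinates in which the orthonormal vectors $e_1$ and $e_2$ span a plane with curvature $\pm\kappa(o)$. In lemma 7 take $V=\log$ and

$$a=e_1,\quad b=e_1+e_2,\quad t(z)=1+z_1-z_2,\quad\sigma=\pm\tfrac14,\quad p(z)=\pm\frac{z_1-z_2}{\sqrt2},$$

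with $\rho=2$ and $Z$ the Euclidean ball of radius 2. Then $|\sigma t|\le1$ on $Z$, and $|p(R(a,b)a)|=\kappa(o)/\sqrt2$. By (12) we can choose the two signs so that

$$p(E(\sigma))\le-\frac{\kappa(o)}{288\sqrt2}.$$

Since $|\nabla f_\varepsilon|\to1$ uniformly, (10) and (11) give

$$\Delta(o,2\varepsilon)\ge\Big(\frac{\kappa(o)}{864\sqrt2}-o(1)\Big)\varepsilon^3 .$$

The lower bound follows because $8\cdot864\sqrt2<10^4$. The last assertion follows from this bound and corollary 4. ■

We have not tried to optimize the two constants.

*Example.* The positive definite $n\times n$ matrices, with $n\ge2$ and the affine-invariant metric, form a Hadamard manifold of dimension at least three which has both zero and negative sectional curvatures. Theorem 1 applies there, but no pairing satisfies (D) or (M), and (S) fails. Nor can the operator in theorem 1 be replaced there by a positive scalar depending on the data, since the proof of corollary 5 would then give (S).

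On a Hadamard surface of nonconstant curvature, (S) holds but no pairing satisfies (M). In hyperbolic space, (S) holds and a suitable pairing satisfies (M), but no pairing satisfies (D).

## REFERENCES

1. LEWIS A. S. & RALPH D., A nonlinear duality result equivalent to the Clarke–Ledyaev mean value inequality, *Nonlinear Analysis* **26**, 343–350 (1996).
2. CLARKE F. H. & LEDYAEV YU. S., Mean value inequalities, *Proc. Am. math. Soc.* **122**, 1075–1083 (1994).
3. CLARKE F. H., *Optimization and Nonsmooth Analysis*. John Wiley and Sons, New York (1983).
4. LEWIS A. S. & LUCCHETTI R. E., Nonsmooth duality, sandwich, and squeeze theorems, *SIAM J. Control Optim.* **38**, 613–626 (2000).
5. BORWEIN J. M. & FITZPATRICK S. P., Duality inequalities and sandwiched functions, *Nonlinear Analysis* **46**, 365–380 (2001).
6. BERGMANN R., HERZOG R., SILVA LOUZEIRO M., TENBRINCK D. & VIDAL-NÚÑEZ J., Fenchel duality theory and a primal-dual algorithm on Riemannian manifolds, *Found. Comput. Math.* **21**, 1465–1504 (2021).
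7. SILVA LOUZEIRO M., BERGMANN R. & HERZOG R., Fenchel duality and a separation theorem on Hadamard manifolds, *SIAM J. Optim.* **32**, 854–873 (2022).
8. SCHIELA A., HERZOG R. & BERGMANN R., Nonlinear Fenchel conjugates, arXiv:2409.04492 (2024).
9. LEWIS A. S., LÓPEZ-ACEDO G. & NICOLAE A., Basic convex analysis in metric spaces with bounded curvature, arXiv:2302.03588 (2023).
10. ZHOU L., LIU L., MIN C., ZHANG Y. & HUANG N., On the supporting quasi-hyperplane and separation theorem of geodesic convex sets with applications on Riemannian manifolds, arXiv:2401.13316 (2024).
11. CARTAN É., *Leçons sur la Géométrie des Espaces de Riemann*. Gauthier-Villars, Paris (1928).
12. KRISTÁLY A., LI C., LÓPEZ-ACEDO G. & NICOLAE A., What do 'convexities' imply on Hadamard manifolds?, *J. Optim. Theory Appl.* **170**, 1068–1074 (2016).
13. KARCHER H., Riemannian center of mass and mollifier smoothing, *Comm. Pure Appl. Math.* **30**, 509–541 (1977).
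14. EISENHART L. P., *Riemannian Geometry*. Princeton University Press, Princeton, NJ (1949).
15. NÉMETH S. Z., Variational inequalities on Hadamard manifolds, *Nonlinear Analysis* **52**, 1491–1498 (2003).
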